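# Exact Network Size, Average Degree and Simultaneous Stopping in $O(n^{1+\varepsilon})$ Steps for Bounded-Degree Digraphs of Finite-State Nodes with a Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly connected digraphs of unknown topology, with bounded degrees and one leader, whose nodes are identical synchronous finite automata. Neither messages nor memories grow with the number $n$ of nodes, and no bound on $n$ or on the diameter $D$ is known. For every fixed $\varepsilon>0$, we give a deterministic algorithm that runs for $O(n^{1+\varepsilon})$ steps. Every node outputs the exact network size and average degree, digit by digit, and all nodes stop at the same step. Simultaneous stopping in this model is the firing squad synchronization problem for directed networks. The best published bound known to us is $O(nD)$, which dates from 1995 and is quadratic in the worst case. Since some networks require $\Omega(n)$ steps, our exponent is optimal up to $\varepsilon$. The automaton depends only on $\varepsilon$ and the degree bound.

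## I. Introduction

A distributed computation of a network parameter has to produce the right value, and the nodes have to recognize that it is over. Both tasks are difficult over one-way links, because a node does not see where its messages go.

Rikos, Charalambous, Hadjicostis and Johansson [1] compute the average degree and the size of a digraph with integer-valued tokens that walk at random and merge. Their stopping rule uses a known bound on the diameter, their integers grow with the network, and their probabilistic time bound is exponential in the diameter. Later work on averaging with a fixed quantizer also assumes a diameter bound for termination [2]. With leaders and without a finite-state restriction, terminating counting takes linear time even in dynamic digraphs [3]. Lower bounds for bandwidth-limited directed networks appear in [4].

The strictest form of quantized processing and communication allows only a fixed message alphabet and a fixed set of node states. Stopping all nodes together is then the classical *firing squad synchronization problem*. After early work on directed networks [5], [6], Even, Litman and Winkler solved it in $O(n^2)$ steps in 1990 [7]. Ostrovsky and Wilkerson obtained $O(nD)$ in 1995 [8]. Goldstein and Meyer showed that it is time-equivalent to *wake-up and report*, in which the leader must learn that every node has been reached [9]. Goldstein gave an $O(nD)$ algorithm and an $\Omega(n\log n)$ lower bound for mapping the topology [10]. All these upper bounds are quadratic when $D=\Theta(n)$.

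**Main Contributions.** We work in the model of [8]–[10]: synchronous finite automata, bounded degrees, numbered ports and one leader.

- We compute the exact size and average degree deterministically, with simultaneous stopping, in $O(n^{1+\varepsilon})$ steps; see Theorem 2.
- The same bound follows for firing squad synchronization, wake-up and report, spanning in-trees and topology mapping; see Corollary 1.
- We replace the random walks of [1] by a deterministic merging rule that needs no identifiers. If a token other than the leader's serves at most $s$ nodes, some token is removed in $s\,n^{O(\varepsilon)}$ steps, whatever the diameter; see Theorem 1.

We borrow merging tokens from [1]. Our control layer uses the ring-of-trees synchronization of [5], [6], the path-encoding "snakes" of [7], and the growing loops of [9]. We compress paths with the naming technique of Karp, Miller and Rosenberg [11]. Gathering on trees without feedback has been studied, in a different model, in [12].

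## II. Notation and Preliminaries

Constants in $O(\cdot)$ may depend on $\varepsilon$ and on the degree bound $\Delta\ge2$.

**Graph-Theoretic Notions.** The network is a strongly connected digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes, $m$ edges and diameter $D$. An edge carries symbols from its *tail* to its *head*. All in-degrees and out-degrees are at most $\Delta$. Each node knows its own degrees and numbers its in-ports and out-ports. The *letter* of an edge is its out-port number.

**Node Operation.** All nodes run the same deterministic finite automaton. In each step a node reads one symbol per in-port, changes state, and writes one symbol per out-port. It may also emit a symbol on a write-only output. The leader $r$ starts in a special state. Every other node sleeps until it receives a nonblank symbol. We freely divide states and messages into a bounded number of *registers* and *tracks*.

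### A. Controlled Operation

Let $U$ be the set of nodes within some given distance from $r$. In a *controlled step on $U$*, all nodes of $U$ execute the same instruction from a fixed finite set. Nodes outside $U$ are silent.

A *program* consists of stages $L=1,2,\dots$. Stage $L$ starts from cleared registers and leads to a verdict at $r$. If the verdict is "accept", a closing sequence follows and the program ends. The $t_L$ instructions of the stage, including the closing sequence, do not depend on the network. A Turing machine, the *controller*, must generate them from $L$ in space $O(L)$ and time $L^{O(1)}$ per instruction.

**Lemma 1.** *Suppose that no stage of a program accepts when $U\ne\mathcal V$, and that for $U=\mathcal V$ the first accepting stage is $L_0\le\lceil\log_\Delta n\rceil$. Then a finite automaton executes the program on $\mathcal V$ in*
$$\sum_{L\le L_0}O(t_L+D)\,L^{O(1)}$$
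*steps. Each closing instruction is executed once, simultaneously at all nodes.*

*Proof.* See Appendix A. ∎

### B. Tokens, Pointers and Sweeps

Each node either holds a *token* or has a *pointer*, which is one of its out-ports. The leader always holds a token. We identify a token with its node. Node $u$ is a *predecessor* of $v$ if it points to $v$. The *basin* $B(v)$ consists of $v$ and all nodes whose pointer path reaches $v$. The pointers form a *forest* if every pointer path ends at a token.

Fix a power of two $s$. A node $v$ is *light* if $|B(v)|\le s$. A *sweep* consists of $s$ controlled steps in which each node recomputes a symbol from its own data and its predecessors' symbols. The result is final at $v$ if no pointer path of length $s$ ends at $v$. We use sweeps in three ways.

**Sums.** Given bounded nonnegative integers $c_0(v)$, sweep $j$ computes $y_j(v)\in\{0,1\}$ and a bounded carry $c_{j+1}(v)$ from
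$$c_j(v)+\sum_{u\text{ predecessor of }v}y_j(u)=y_j(v)+2c_{j+1}(v).\tag{1}$$
Summing (1) over $B(v)$ shows that $y_0(v),y_1(v),\dots$ are the binary digits of $\sum_{u\in B(v)}c_0(u)$.

**Lightness.** Start with bit 1 everywhere. Replace each bit by the OR of the predecessors' bits, and do this $s$ times. This detects pointer paths of length $s$. Then compute $1+\log_2s$ digits of $|B(v)|$ and the OR of the remaining carries in $B(v)$. Every node not on a pointer cycle thereby learns whether it is light.

**Least word.** Suppose each node has a bounded number of words of a common length, which it can obtain one symbol at a time. A node treats its own words and its predecessors as candidates. In sweep $q$ it outputs the least $q$-th symbol among its surviving candidates and discards those with a larger one. A node without candidates outputs $\infty$. Each light node thus obtains the lexicographically least word in its basin, one symbol per sweep.

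## III. Problem Formulation

We seek one automaton that solves the following problems on every network of Section II.

**P1.** Every node outputs the average degree as the fraction $m/n$, with numerator and denominator in binary.

**P2.** Every node outputs $n$ in binary.

**P3.** After producing these outputs, all nodes enter a stopping state for the first time at the same step, and transmit nothing further.

Outputs are serial because no node can store them. The leader cannot simply be omitted, since identical deterministic nodes behave identically on directed cycles of all lengths.

## IV. Distributed Token Merging

Fix an integer $k\ge\max\{2,\log_2\Delta,6/\varepsilon\}$. In stage $L$ put
$$b=2^L,\qquad T=b^k,\qquad P=8k^2bL,\qquad Q=(2k+2)P.$$
Here $T$ is a guess for an upper bound on $n$, and $P=O(T^{1/k}\log T)$. Let $s\le T$ be a power of two.

A token can be removed once it has a route into another basin. To find one, it explores a tree and checks which reports from that tree come back along the pointers. A returning report may really come from a similar tree of another token. We will show that, until the first report goes missing, reports are merely permuted among the tokens. The first missing report then breaks the symmetry.

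**Initialization. Cells:** All registers except the tokens and pointers are cleared. Let $X$ be the set of light tokens other than $r$. They run a simultaneous breadth-first search for $s$ steps through the light nodes other than $r$, with ties broken by in-port number.

This gives disjoint trees. The tree of $a\in X$ is its *cell*. Token $a$ *owns* the nodes of its cell and all edges leaving these nodes, including non-tree edges. The terms *parent*, *ancestor* and *level* refer to cells, with $a$ at level 0. Each cell node stores its out-degree and the letter of its parent edge. We write $w_x$ for the letter that a path from $a$ uses at level $x$.

For $j\ge-k$, *block* $j$ consists of the levels $(j+k)P,\dots,(j+k+1)P-1$. The nodes on its first level are marked as *entry nodes*. *Chunk* $j$ of a path consists of its letters $w_x$ with $x$ in block $j$.

An entry node *stores* a word of length at most $P$ by having its $q$-th symbol written at all its descendants on the $q$-th level of the block. Symbols are moved by *waves*. A wave leaves all tokens together, descends one level per step, and carries a bounded number of symbols. The controller knows the current level of the wave and tells the nodes there what to read or write.

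The *window* of a node is the word of length $Q$ held by the node and its $Q-1$ nearest ancestors, padded with blanks above the token. In an *exchange*, a cell node may *deposit* one word at itself and one at the head of each out-edge. Such a word consists of prescribed registers and positions of its window, with a bounded tag. The *list* of $a\in X$ is the multiset of words deposited in $B(a)$, whichever cells they came from.

**Lemma 2.** *In $O(P^2s^{1+1/k})$ controlled steps, for all $a\in X$ in parallel, every word on the list of $a$ can be shown exactly once to every node of its cell, in step with that node's own window.*

*Proof.* See Appendix B. ∎

A node can therefore compare each word on the list with part of its own window. It can also retain a prescribed symbol of a matching word.

**Iteration - Step 1. Naming Path Segments:** A *segment of order* $i$, where $0\le i<k$, consists of the chunks with indices in $[I,J)=[tb^i,(t+1)b^i)$ for some $t\ge0$. For $i=0$ its *key* is its sequence of letters. For $i>0$ its key is the sequence of names of its $b$ subsegments of order $i-1$.

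For $i=0,\dots,k-1$ in turn, all segments of order $i$ are named in parallel:

1. The entry nodes of block $J+2i$ store the key of the segment on their own path.
2. The entry nodes of block $J+2i+1$ deposit this key at themselves, and an exchange is performed.
3. Each of the latter nodes counts the keys on the list that are smaller than its own. The counter is stored in its block, least significant bit first, so carries move down the tree. The *name* of the segment, stored in this block, is the pair $(J,\text{count})$.

Keys and names of different orders use different registers. Finally, the entry nodes of every block $j$ store a *summary* of their path. It contains:

- the index $j$;
- the chunks with index below $\min\{0,j\}$, in $k$ separate registers;
- for each order, the names of the last $b$ segments with $J\le j-2k$ (or all of them, if there are fewer), with segment number $t$ in slot $t\bmod b$.

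A name has at most $2kL+2$ bits, so all these words fit in a block. The base-$b$ expansion of $j-2k<b^k$ shows that the listed segments cover all chunks in $[0,j-2k)$.

**Iteration - Step 2. Echo Test:** The *record* $N(v)$ of a cell node $v$ is its window on the degrees, letters, entry marks, keys, names and summaries. The record of an edge $e$ with tail $u$ and letter $p$ is $E(e)=(N(u),p)$.

A node at level $h$ has *height* $2h$, and an edge leaving it has height $2h+1$. A record determines its height, through the entry marks and the preceding block's summary, or through the padding.

Node records are deposited at their nodes, edge records are deposited at their heads, and an exchange is performed. A record owned by $a$ is *echoed* if it occurs on the list of $a$. Each cell node checks its own record and those of its out-edges.

The *description* of an edge $e$ leaving level $h$ consists of $h$, the summary in the block preceding that of its tail, and the letters $w_x$ for $h-Q<x\le h$, arranged by $x\bmod Q$. Missing entries are blank. The description is determined by $E(e)$.

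Records that are not echoed raise *complaints*:

- For an edge $e$, its tail holds the complaint (height of $e$, description of $e$, $E(e)$).
- For a node $v$ with parent edge $e$, node $v$ holds the complaint (height of $v$, description of $e$, $E(e)$, $N(v)$).

The record of a token is always echoed, since the token lies in its own basin. Complaints are padded to a common length $O(P)$. The height comes first, most significant bit first.

**Iteration - Step 3. Decoding a Route:** Each $a\in X$ *chooses* the least complaint held in $B(a)$, if there is one. Whenever a symbol of this complaint is needed, $a$ repeats the selection and sends that symbol down its cell.

The cell expands the description in the complaint. For $i=k-1,\dots,0$, and for all segments $[I,J)$ of order $i$ in parallel:

1. The entry nodes of block $I-i-1$ store a *wanted name*. It is the name in the corresponding slot of the description's summary, if that name begins with $J$. Otherwise it is the corresponding entry of the key retrieved for the enclosing segment of order $i+1$, if there is one.
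2. The entry nodes of block $J+2i+2$ deposit at themselves the pair (name, key) stored in the two blocks above them. An exchange is performed.
3. The entry nodes of block $I-i$ retrieve the key of the first pair whose name is the wanted name. They retain one symbol per exchange, and the exchange is repeated for each symbol.

Let $h$ be the level in the description. A node at level $x\le h$ now obtains a letter $w_x$. If $x>h-Q$, it takes the letter directly from the description. Otherwise it uses the summary if its block is negative, and the retrieved key of order 0 if not. An undefined or invalid letter is replaced by 1.

Let $z\in\{0,1\}$ be a parameter. If $h\ge z$, a signal starts at $a$ and follows these letters. It stops on reaching level $h+1-z$ or after crossing a non-tree edge. Its path is the *route* of $a$. The nodes that send the signal are *route nodes*, and the node where it stops is the *end*. The token whose basin contains the end is the *target* $t(a)$.

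**Iteration - Step 4. Merging:** Let a position $q$ and a symbol $\beta$ be further parameters. Let $W$ consist of the tokens that have a route and whose chosen complaint has symbol $\beta$ at position $q$. Each sends a signal along its route and then along the pointers for $s$ steps. Members of $W$ are light, so those that receive no signal form the set
$$M=W\setminus t(W).$$

Each $a\in M$ sends a second signal. It *protects* the first $s$ nodes of the pointer path starting at the end of its route. Every unprotected route node of a token in $M$ then takes its route edge as its pointer, and the tokens in $M$ disappear.

> **Algorithm 1: Merging Attempt**
>
> **Input:** Tokens and pointers; parameters $s,z,q,\beta$.
>
> **Initialization:** Build the cells of the light tokens other than $r$.
>
> **Iteration:** 1) Name the segments. 2) Run the echo test. 3) Decode the chosen complaints into routes. 4) Remove the tokens in $W\setminus t(W)$.
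>
> **Output:** Updated tokens and pointers.

**Theorem 1.** *Let $U=\mathcal V$ and let the pointers form a forest. Algorithm 1 takes $O(P^3s^{1+1/k})$ controlled steps. It either leaves the forest unchanged or produces a forest with fewer tokens. If some token other than $r$ is light, the second outcome occurs for at least one of the $O(P)$ triples $(z,q,\beta)$.*

*Proof.* See Appendix C. ∎

## V. Distributed Average Degree and Network Size Computation

Each stage tries to merge all tokens into that of the leader. It then checks the result with a test that remains sound when $T$ is too small or part of the network lies outside $U$.

> **Algorithm 2: Stage $L$**
>
> **Initialization:** Every node holds a token.
>
> **Iteration - Step 1. Merging:** For $s=2,4,\dots,T$, perform $T/s$ rounds. A round runs Algorithm 1 once for every triple $(z,q,\beta)$.
>
> **Iteration - Step 2. Verification:** Put $s=T$. Build a single cell from $r$ by breadth-first search for $T$ steps through all nodes. Run Steps 1 and 2 of Algorithm 1 with $X=\{r\}$. Accept if $r$ is light and no complaint is held in $B(r)$.
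>
> **Closing sequence:** Use (1) to sum the out-degrees, and then the constant 1, over $B(r)$. Send each digit down the cell, where every node outputs it. Then execute the instruction "stop".

**Theorem 2.** *For every $\Delta\ge2$ and $\varepsilon>0$ there is a deterministic finite automaton with the following property. On every synchronous, strongly connected, port-numbered digraph with one leader and degrees at most $\Delta$, it solves P1, P2 and P3 in $O(n^{1+\varepsilon})$ steps, without any bound on $n$ or $D$.*

**Corollary 1.** *Under the same assumptions, $O(n^{1+\varepsilon})$ steps suffice for firing squad synchronization, for wake-up and report, and for constructing a spanning tree directed towards the leader. They also suffice for the leader to output all edges, with their port numbers and with distinct labels for distinct nodes.*

*Proofs.* See Appendix D. ∎

**Remark 1.** On a directed cycle the last node wakes up only after $n-1$ steps. Hence the infimum of the achievable worst-case exponents is exactly 1. For very small diameters, the bound $O(nD)$ of [8] remains smaller than ours.

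**Remark 2.** The closing sequence can also sum inputs from any fixed finite set of nonnegative integers. Exact quantized average consensus therefore has the same time bound in this model.

## VI. Conclusions and Future Directions

In bounded-degree digraphs with a leader, finite memory and one-way links permit exact counting and simultaneous stopping in $O(n^{1+\varepsilon})$ steps. The number of states grows rapidly as $\varepsilon$ decreases, and we make no claim of practical efficiency. It remains open whether a single automaton achieves $O(n)$, and whether the construction extends to unbounded degrees with constant memory per port.

## Appendix A: Proof of Lemma 1

We use two classical results. A two-way line of $\ell$ finite automata, started at one end, can be made to fire simultaneously in $O(\ell)$ steps [13]. The same holds for a one-way ring started at one position [5], [6].

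The leader first floods a wake-up signal. Each node records the least in-port on which this signal first arrives. This defines a permanent breadth-first tree $\mathcal T$.

A *ring* is a closed walk from $r$ whose ports are marked and which visits each node a bounded number of times. Each visit is a separate *position*, run on its own track.

**Part I. A ring of length $\ell$ controls $U=\{v:\operatorname{dist}(r,v)<\ell\}$.** Assume that the nodes of $U$ are marked, as arranged in Part II.

Synchronize the ring. It can then simulate a two-way line of $\ell$ automata in the usual moving frame. In two steps, position $i+1$ collects the states at $i-1,i,i+1$ and computes the next state of the automaton that was at $i$.

The line holds $L\le\ell$ in unary. It marks consecutive groups of $L$ automata from its left end and, on another track, from its right end. The complete groups cover the line. After a synchronization of the line, every complete group runs an identical copy of the controller. It spreads each instruction among its members and issues it by a firing squad within the group. All positions therefore issue the same instruction at the same step. The set-up costs $O(\ell)L^{O(1)}$ steps, and each instruction costs $L^{O(1)}$ steps.

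A node at depth $h$ of $\mathcal T$, where $0<h<\ell$, runs the ring automaton with its tree parent as input. By induction on $h$, it always has the state of ring position $h$. Hence it issues the same instructions at the same steps.

The first automaton of the line passes through $r$ every $2\ell$ steps and reads the verdict of the stage there. The line then starts the closing sequence or the next stage. It idles if stage $\ell$ rejects.

**Part II. Growing the ring.** As in [7], a *trace* is a stream of letters with a marked front and an end marker. A node forwarding it inserts the letter of the out-port just before the end marker. In a *replay*, each node removes the first letter, marks that port, and forwards the remainder through it. Both operations need only finite memory.

An *epoch* begins with a ring of length $\ell$. The leader sends a marker around the ring and, at the same time, a signal down $\mathcal T$ at two steps per edge. When the marker returns, the leader starts a trace down $\mathcal T$ at one step per edge. The two fronts meet exactly at depth $\ell$, where both stop. The nodes that received the slow signal strictly first form $U$. After another lap of the marker, the leader starts Part I with $L=1$.

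Meanwhile the nodes at depth $\ell$, if any, pass their traces on as a flood, at three steps per edge. A node not currently in the flood adopts the first front it receives, with ties broken by port, and forwards that trace on all out-ports. The leader adopts one trace and does not forward it.

This trace describes a closed walk of length $\ell'$, with $\ell<\ell'\le2D$. The walk consists of two shortest paths, whose letters carry different tags. The leader replays the trace as it arrives, using spare registers. The walk, traversed twice, is the next ring.

The leader then sends an erasing signal at one step per edge. It travels around the old ring, down $\mathcal T$ to depth $\ell$, and from there along the edges adopted by the flood. No disturbance of the instruction stream can overtake it.

Measure time from the start of the flood, and let the eraser reach depth $\ell$ at time $\tau=O(\ell')$. Generation $j$ of the flood is created at time $3j$ and erased at time $\tau+j$. This also holds for a node that rejoins the flood in a later generation. The flood is therefore extinct by time $O(\ell')$. The leader waits a sufficient constant number of laps of the new ring and begins the next epoch.

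The first ring is obtained in the same way, with $r$ as the source of the flood.

**Part III. Time.** An epoch with a node at depth $\ell$ has $U\ne\mathcal V$, so it does not accept. It lasts $O(\ell')$ steps and more than doubles the ring length. Ring lengths never exceed $4D$, so these epochs take $O(D)$ steps in total.

In the last epoch, $U=\mathcal V$ and there is no flood. Moreover $n\le\Delta^\ell$, so $L_0\le\ell$. Part I gives the stated bound. ∎

## Appendix B: Proof of Lemma 2

A node can neither buffer a word nor ask a predecessor to wait. The following lemma overcomes this by periodic repetition.

**Lemma 3.** *Suppose every node has a bounded number of periodically repeated input words, and can copy one instance of each within a total of $F\ge2$ steps, starting at any time. Then, in $O(Fs^{1+1/k})$ controlled steps, each light token can produce a stream containing every input word of its basin exactly once, without interruptions inside a word.*

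*Proof.* Only light nodes take part. Put $c=2\Delta+3$ and fix a power of two $g\ge c^k$. Define the *class* of $v$ and its number of tracks by
$$i(v)=\lfloor\log_g|B(v)|\rfloor,\qquad \kappa(v)=\lfloor |B(v)|/g^{i(v)}\rfloor<g.$$

By reading the digits produced by (1), node $v$ determines $\kappa(v)$ and whether $i(v)=0$. For each predecessor $u$ it also determines $\kappa(u)$ and $\min\{2,i(v)-i(u)\}$. These are bounded data, and the class itself is never stored. Call $u$ *major* if $i(u)=i(v)$, and *minor* otherwise.

*Tracks.* Node $v$, of class $i$, sends $\kappa(v)$ tracks along its pointer. Each track carries bracketed *frames*, one opening every
$$\Pi_i=cF(cg)^i$$
steps. The node forwards all tracks of its major predecessors, of which there are at most $\kappa(v)$. It makes up the difference with new tracks of empty frames.

In class 0, the controller times the new tracks. A node of class $i>0$ has a predecessor of class $i$ or $i-1$, because $g>\Delta$. It opens frames at every opening, or every $cg$-th opening, respectively, of that predecessor's first track, beginning with the first. All tracks are thus running by time $s$. Until then all frames are left empty.

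*Contents.* The *current* track of $v$ is one of its new tracks, if it has any. Otherwise it is the current track of its first major predecessor. On this track, $v$ withholds each closing bracket. It appends its own words, and then the contents of the next frame of each track of each minor predecessor in turn. It then closes the frame. Waiting times are filled with blanks. In this way, each node of $B(v)$ is assigned to exactly one track of $v$.

*Frames fit in their periods.* Node $v$ adds to its current track
$$\omega(v)=1+\sum_{u\text{ minor}}|B(u)|\le\Delta g^i$$
nodes. We claim that this track then carries at most $\Delta g^i+(|B(v)|\bmod g^i)$ nodes. This is clear for a new track. If there is no new track, then
$$|B(v)|\bmod g^i=\omega(v)+\sum_{u\text{ major}}\bigl(|B(u)|\bmod g^i\bigr),$$
and the claim follows by induction. Other tracks receive no additions. Hence every track of class $i$ carries fewer than $(\Delta+1)g^i$ nodes.

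Assume inductively that frames of lower classes fit in their periods. Copying all tracks of a minor predecessor $u$ then takes at most
$$2\Pi_{i(u)}\kappa(u)\le2Fc^i|B(u)|$$
steps. A node's own words take at most $F$ steps. A frame of class $i$ therefore lasts at most $2+2(\Delta+1)F(cg)^i\le\Pi_i$ steps.

*Completion.* Opening brackets advance one edge per step, and paths in a light basin have length below $s$. By induction on $i$, any frame of class $i$ opening after time $(i+2)s$ is complete. The token waits $O(s\log s)$ steps and copies one frame from each of its tracks. Since $g^i\le s$ and $c^i\le s^{1/k}$, the bound follows. ∎

We now prove Lemma 2. All nodes can read their windows in $Q$ steps: each loads its own symbols onto a track and then repeatedly copies its parent's. One track does this with period $Q$.

On other tracks, each deposited word is sent as $Q$ consecutive copies, each followed by one separator. This sequence is repeated periodically, across the relevant edge if necessary. Apply Lemma 3 to these sequences with $F=O(Q^2)$, and let each token forward its stream down its cell.

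The copies of a word start $Q+1$ steps apart. Whatever the delay, exactly one of them reaches a given node at a time divisible by $Q$. The node reads that copy alongside its window and ignores the others. ∎

## Appendix C: Proof of Theorem 1

We first establish three lemmas.

**Lemma 4.** *Suppose all node records of the cell of $a$ at levels less than $h$ are echoed.*

*(i) Equal names of the same order, stored in this cell entirely at levels less than $h$, have equal keys.*

*(ii) Distinct nodes of this cell at level $h$ have distinct records. So do distinct edges leaving them.*

*Proof.* Consider an entry node that computed one of the names in (i). Its record is echoed, so $B(a)$ contains a node at the same level with the same record. That node deposited the same key. Both keys in (i) therefore occurred on the list of $a$. Distinct keys that occur on one list have different numbers of smaller keys. This proves (i).

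By induction on the order, equal names as in (i) stand for equal sequences of letters. Now take a node at level $h$, in block $j$. Its record contains the summary of block $j-1$, if that block exists. Within the cell, this summary determines all chunks before chunk $j-1-2k$. The remaining letters are in the window. Two nodes with the same record thus have the same path from $a$, and coincide. The statement for edges follows. ∎

Let $\theta$ be the least height of any complaint, with $\theta=\infty$ if there is none. For a record $\rho$, let $O_\rho\subseteq X$ be the set of tokens that own a node or edge with this record.

**Lemma 5.** *If $\rho$ has height less than $\theta$, each $a\in O_\rho$ owns exactly one copy of $\rho$. Let $\pi_\rho(a)$ be the token in whose basin that copy is deposited. Then $\pi_\rho$ is a permutation of $O_\rho$. Moreover, $\theta<\infty$ whenever $X\ne\emptyset$.*

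*Proof.* Uniqueness follows from Lemma 4. Thus exactly $|O_\rho|$ copies of $\rho$ are deposited. Each token in $O_\rho$ receives at least one, and their basins are disjoint. Hence $\pi_\rho$ is a permutation.

Suppose $X\ne\emptyset$ and $\theta=\infty$. The node records of a cell are distinct and are all echoed from a basin of at most $s$ nodes. The cell therefore has no node at level $s$, and the search was not cut short.

Every edge leaving a cell node has its head in the basin of a token of $X$. This head is light and differs from $r$, so it lies in a cell. The union of the cells is therefore nonempty, is closed under out-edges, and omits $r$. This contradicts strong connectivity. ∎

**Lemma 6.** *Suppose the complaint chosen by $a$ contains the description of an edge $e$ owned by $a$, whose tail has level $h$ with $2h<\theta$. For $z=0$, the route of $a$ ends at the head of $e$. For $z=1$ and $h\ge1$, it ends at the tail of $e$.*

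*Proof.* Consider the segments of the path to $e$ that are contained in a segment listed in the description's summary. We show, by decreasing order, that each has its true name as wanted name and that its true key is retrieved. All nodes of the path that take part in this lie at levels at most $h$.

A listed segment gets its name from the summary. Any other such segment gets it from the key of its enclosing segment, which is correct by induction.

The pairs whose names begin with the segment's index $J$ are deposited by entry nodes of block $J+2i+2$. These lie at a level less than $h$. By Lemma 5, the node records of this level found in $B(a)$ are exactly those owned by $a$. Records determine the deposited pairs. The true pair is therefore on the list, and every matching pair also occurs in the cell of $a$. By Lemma 4(i), every matching pair has the true key.

These segments, the negative chunks in the summary, and the last $Q$ letters cover the path. Hence all the letters $w_0,\dots,w_h$ are recovered. ∎

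The proof of Theorem 1 has three parts.

**Part I. The forest is preserved.** This part does not assume that decoding was correct. The route nodes of a token form a path in its own cell. They are light, and they include no other token. If $M=\emptyset$, nothing changes.

Let $Z$ be the union of the complete old pointer paths starting at the ends of the routes of $M$. A light node on such a path is among its first $s$ nodes, so it is protected. Thus no pointer in $Z$ changes. Since $t(M)\cap M=\emptyset$, every node of $Z$ leads to a surviving token. Also, no token of $M$ lies in $Z$, so each of them receives a pointer.

From any other node, the new pointer path follows old pointers until it meets $Z$, a surviving token, or a route node of $M$. From a route node it follows that route until it meets $Z$, which happens at the end of the route at the latest. The new pointers therefore form a forest with $|M|$ fewer tokens.

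**Part II. Some attempt succeeds.** Let $X\ne\emptyset$. By Lemma 5 there is a complaint. Let $\gamma$ be the least one in the network; it has height $\theta$. Let $A\ne\emptyset$ be the set of tokens whose *cells* hold $\gamma$, and let $C$ be the set of tokens whose *basins* hold it.

In both cases below, $C\subseteq X$, so $C$ is exactly the set of tokens that choose $\gamma$. We find a value of $z$ and a token $a\in C$ with $t(a)\notin C$.

*Case 1: $\gamma$ concerns a node record $N$, with parent edge record $E$.* The record $E$ has height $\theta-1$ and is deposited at the complaining node. Hence $C=\pi_E(A)$. Every token of $C$ has $N$ on its list and no token of $A$ does, so $C\ne A$.

Since $\pi_E$ is injective, $\pi_E(C)\ne\pi_E(A)=C$. Thus some $a\in C$ has $\pi_E(a)\notin C$. This token owns an edge with record $E$, and hence with the description in $\gamma$. For $z=0$, Lemma 6 gives $t(a)=\pi_E(a)$.

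*Case 2: $\gamma$ concerns an edge record $E=(N,p)$.* The record $N$ has height $\theta-1$, and the complaint is held at the tail. Hence $C=\pi_N(A)$. Each token of $C$ owns $N$. It also owns $E$, because $N$ includes the out-degree.

Suppose first that $\pi_N(C)\ne C$. Then the tail is not at level 0, where $\pi_N$ is the identity. For $z=1$, Lemma 6 gives $t=\pi_N$ on $C$, and some $a\in C$ has $t(a)\notin C$.

Suppose instead that $\pi_N(C)=C$. Injectivity gives $C=A$. Take $z=0$ and any $a\in C$. By Lemma 6, its route ends at a node where $E$ is deposited. No token of $A$ has $E$ on its list, so $t(a)\notin C$.

In every case, $t(a)$ either has no route or has chosen a complaint different from $\gamma$. Some pair $(q,\beta)$ therefore puts $a$ in $W$ and leaves $t(a)$ outside. Then $|t(W)\cap W|<|W|$, so $M\ne\emptyset$.

**Part III. Time and memory.** Each node uses $O(k)$ registers, in addition to the bounded number of tracks in Lemma 2.

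For a fixed position within the destination blocks, each transfer in Steps 1 and 3 has only $O(k)$ symbols in transit across any level. It therefore needs one wave. A wave can also give each node a prescribed bit of a number that the controller computes from its level. The comparisons with $J$ and $h$ are made this way, one bit at a time.

A symbol of a complaint is obtained in $O(s+P)$ steps, so one selection of the least complaint takes $O(P(s+P))$ steps. The whole attempt uses $O(P)$ waves, sweeps, selections and exchanges. Its duration is $O(P^3s^{1+1/k})$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

**Part I. Acceptance implies $B(r)=U=\mathcal V$.** We allow arbitrary pointers at the start of the verification, except that $r$ has none. Suppose the stage accepts. Then $|B(r)|\le T$, so Lemmas 2 and 4 apply to the cell of $r$. Their proofs do not use $U=\mathcal V$.

We show by induction on $h$ that all cell nodes at levels at most $h$ lie in $B(r)$. This holds for $h=0$. Assume it holds for a nonempty level $h$. Then $h<T$, and all node records up to this level are echoed. By Lemma 4, each edge leaving level $h$ has a record that no other edge has.

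Such an edge raises no complaint, since the complaint would be held in $B(r)$. Its record is therefore echoed, and its own head must lie in $B(r)\subseteq U$. This head belongs to the cell, at level at most $h+1$. The induction continues.

It follows that the cell is contained in $B(r)$ and is closed under all out-edges of $\mathcal G_d$. By strong connectivity it equals $\mathcal V$.

**Part II. If $U=\mathcal V$ and $T\ge n$, the stage accepts.** Let $\nu$ be the number of tokens other than $r$. We claim that $\nu<2T/s$ when the rounds for $s$ begin. This holds for $s=2$.

The basins of these tokens contain fewer than $T$ nodes altogether. As long as $\nu\ge T/s$, one of them is light. By Theorem 1, the next round then removes a token: either an earlier attempt does so, or the successful triple is applied to the unchanged forest. After $T/s$ rounds we have $\nu<T/s$, which proves the claim for $2s$.

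After the rounds for $s=T$ we have $\nu=0$, so $B(r)=\mathcal V$. In the verification, $r$ is light and every record is echoed. The stage accepts.

**Part III. Time and outputs.** By Theorem 1,
$$t_L=O\Bigl(\sum_{s=2,4,\dots,T}\frac Ts\,P^4s^{1+1/k}\Bigr)=O\bigl(T^{1+5/k}\log^4T\bigr).$$
This bound also covers the verification and the closing sequence.

Every operation is given a fixed number of steps, independent of the network. The controller needs only a bounded number of $O(L)$-bit counters and elementary arithmetic. Algorithm 2 is therefore a program in the sense of Section II.

By Part II, its first accepting stage satisfies
$$L_0\le\lceil(\log_2n)/k\rceil\le\lceil\log_\Delta n\rceil,$$
and this stage has $T\le2^kn$. By Part I, Lemma 1 applies. It yields a finite automaton with running time $n^{1+5/k}(\log n)^{O(1)}=O(n^{1+\varepsilon})$.

At acceptance, both $B(r)$ and the cell of $r$ equal $\mathcal V$, and $n\le T$. The closing sequence therefore delivers the exact digits of $m$ and $n$ to every node. The final instruction is executed simultaneously. This proves Theorem 2.

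The stopping state serves as the firing state and as the leader's report, and the pointers form the spanning in-tree. By Lemma 4, the node records of the verification are distinct labels. For topology mapping, add one application of Lemma 3 to the closing sequence. In it, the head $v$ of each edge $e$ contributes $E(e)$, $N(v)$ and the in-port number, one after another, and the leader outputs the resulting stream. This proves Corollary 1. ∎
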